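**SOLVING QUASI-VARIATIONAL INEQUALITIES WITH NONSINGULAR KKT JACOBIANS IN SMOOTHED POLYNOMIAL TIME**

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point method solves the Karush-Kuhn-Tucker (KKT) conditions of a quasi-variational inequality if their Jacobian is nonsingular and the iterates are bounded. We show that this qualitative hypothesis gives polynomial smoothed complexity. Suppose that the data are twice continuously differentiable and satisfy a coercivity condition and a constraint qualification. Add a random linear term to the mapping and a random constant to each constraint. Then, with probability at least $1-\eta$, our algorithm returns either a point within distance $\varepsilon$ of a solution of the perturbed problem or a proof that its KKT Jacobian is singular somewhere. The number of Newton steps is $\log_2\log_2(1/\varepsilon)$ plus a polynomial in the dimensions, the bounds on the data, the noise density and $1/\eta$. No monotonicity is assumed. We also prove polynomial smoothed complexity, under independent perturbations of the matrix entries, for the problem of solving a linear complementarity problem or exhibiting a nonpositive principal minor.

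**Key Words:** Quasi-variational inequality; KKT conditions; Path-following method; Smoothed analysis; P-matrix

**Mathematics Subject Classification:** 65K15, 68Q25, 90C33, 90C51

## 1 Introduction

We study the complexity of the finite-dimensional Quasi-Variational Inequality (QVI). Given $F:\mathbb R^n\to\mathbb R^n$ and convex sets $K(x)=\{y\mid g(y,x)\le0\}$, it asks for a point $x\in K(x)$ with

$$F(x)^T(y-x)\ge0\qquad\forall y\in K(x).$$

The classical algorithms are projection methods, beginning with Chan and Pang [4]. Their rates rest on strong monotonicity of $F$ and on slow variation of $K$, see [19, 22]. Facchinei, Kanzow and Sagratella [9] replaced these requirements by a single hypothesis. Applying the potential reduction method of Monteiro and Pang [18] to the KKT system $H(z)=0$, they proved that all limit points are solutions if $JH$ is nonsingular at interior points. They verified this hypothesis for many constraint structures, and most of their test runs needed only a few dozen iterations. Their theory gives no bound on this number.

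A polynomial worst-case bound would settle a well-known open problem. The hypothesis is satisfied by every linear complementarity problem with a P-matrix (P-LCP). No polynomial algorithm for P-LCP is known, and it is conjectured in [10] to be hard for the class UEOPL. Interior-point methods solve it in time polynomial in the input size and the handicap of the matrix [13]; see [12] for general matrices and [8, 16] for recent improvements. The handicap can be exponentially large.

In this paper we examine the hypothesis in the smoothed model of Spielman and Teng [20], where an arbitrary instance is subjected to a small random perturbation. Our main contributions are the following.

- If a random linear term is added to $F$, it is unlikely that the reduced KKT matrices are all nonsingular and yet one of them has a large inverse. The estimate depends only on $n$ and on the noise density (Theorem 2).
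- Suppose that the data are $C^2$, that the two boundedness conditions of [9] hold, and that the right-hand sides of the constraints are perturbed as well. Then, with high probability, polynomially many Newton steps produce either a solution to high accuracy or a certificate that nonsingularity fails (Theorem 1).
- In the same setting, if the inverses of the reduced matrices are uniformly bounded, it suffices to perturb the right-hand sides, which preserves nonsingularity. The number of steps then also depends polynomially on that bound (Theorem 3).
- P-LCP, in Megiddo's formulation [17] that asks for a solution or a nonpositive principal minor, has polynomial smoothed complexity in the Turing model when the matrix entries are perturbed independently (Theorem 4).

To our knowledge, these are the first polynomial smoothed bounds that assume nonsingularity without any quantitative form of it. They concern the perturbed problem, and the probabilities are not conditioned on its nonsingularity. The worst-case complexity of P-LCP remains open.

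Our proofs draw on several earlier ideas. Varying one coefficient at a time is the technique of Beier and Vöcking [1]. Dunagan, Spielman and Teng [7] bounded the smoothed condition number of a linear program through the probability of lying near the boundary of a convex set. General estimates for neighborhoods of hypersurfaces [3] grow with the degree, which is exponential for P-LCP, and in the nonlinear case there are infinitely many determinants to control. We use instead that each determinant is affine in each entry of the perturbation. Two further steps are needed: a change of variables, justified by the Gale-Nikaido theorem [11], that controls the multipliers, and a resampling procedure that turns near-singularity into a certificate. Probabilistic bounds for related problems in other models are given in [15, 21].

The paper is organized as follows. Section 2 describes the model and the algorithms and states the main theorem. Section 3 contains the probabilistic estimates, and Section 4 derives the complexity results. The Appendix collects the facts on Newton's method that we use.

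*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $|\cdot|_\infty$ is the largest absolute value of an entry of a vector or matrix. We write $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. Products $\lambda\circ w$ and quotients $\lambda/w$ are taken componentwise. A P-matrix is a matrix whose principal minors are all positive.

## 2 Problem Definition and Path-Following Algorithms

Let $g:\mathbb R^n\times\mathbb R^n\to\mathbb R^m$ with $m\ge1$, and put

$$h(x):=g(x,x),\quad a_i(x):=\nabla_yg_i(x,x),\quad A:=(a_1,\dots,a_m),\quad B:=Jh,\quad \omega:=|h(0)|_\infty+2.$$

**Assumption 1** Each $g_i(\cdot,x)$ is convex and differentiable, and $F$, $h$ and the $a_i$ are $C^2$. There are numbers $R>0$ and $\Gamma\ge\max\{R,\omega\}$ such that:

- (a) $h(x)\le2\omega\mathbf 1$ implies $\|x\|\le R$;
- (b) for each $x$ with $\|x\|\le R$ there is a vector $d$ with $\|d\|\le1$ and $a_i(x)^Td\le-1/\Gamma$ for all $i$ with $h_i(x)\ge-2/\Gamma$;
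- (c) $F$, $h$, the $a_i$ and their first two derivatives have norm at most $\Gamma$ for $\|x\|\le R+1$.

By compactness, such numbers exist whenever $C^2$ data satisfy conditions (a1) and (a2) of [9, Theorem 12].

The *perturbed QVI* has the mapping $F(x)+Gx$ and the constraints $g(y,x)\le b$.

**Assumption 2** The entries of $G\in[-1,1]^{n\times n}$ and $b\in[-1/\Gamma,1/\Gamma]^m$ are independent random variables with densities bounded by $\phi$.

For example, the entries may be uniform on intervals of length $1/\phi$ around zero. Note that $\phi\ge\Gamma/2\ge1$.

For $z=(x,\lambda,w)$ let

$$L(x,\lambda):=F(x)+Gx+A(x)\lambda,\qquad H(z):=\begin{pmatrix}L(x,\lambda)\\ h(x)-b+w\\ \lambda\circ w\end{pmatrix}.$$

A *KKT point* is a zero of $H$ with $\lambda,w\ge0$. Its $x$-part solves the perturbed QVI [9, Theorem 1]. Put $Z_+:=\{z\mid\lambda>0,\ w>0\}$. The hypothesis that we study is

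$$JH(z)\text{ is nonsingular for all }z\in Z_+.\tag{NS}$$

This is the form in which nonsingularity is established in [9, Section 3]. It depends on $G$ but not on $b$.

Throughout, $S$ denotes a subset of $\{1,\dots,m\}$ with at most two elements. For $z\in Z_+$ define the *reduced matrices*

$$N_S(z):=J_xL(x,\lambda)+\sum_{i\notin S}\frac{\lambda_i}{w_i}\,a_i(x)\nabla h_i(x)^T,\qquad N:=N_\emptyset.$$

The matrix $N_S(z)-G$ depends on neither $G$ nor $b$. Moreover, $JH(z)$ is nonsingular if and only if $N(z)$ is [9, Theorem 3].

A *certificate* consists of two pairs $(z,S)$ and $(z',S')$ with $z,z'\in Z_+$ and

$$\det N_S(z)\,\det N_{S'}(z')<0.$$

A certificate disproves (NS). Indeed, $N_S(z)$ is the limit of $N$ as $w_i\to\infty$ for $i\in S$, so $\det N$ takes both signs on the connected set $Z_+$.

We start from $z^0:=(0,\mathbf 1,\omega\mathbf 1)$ and follow the solutions of

$$H(z)=tH(z^0)\tag{1}$$

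as $t$ decreases from 1 to 0. The search direction of [9], without its centering term, is tangent to this path. Our algorithms take an accuracy $\varepsilon\in(0,1/2]$ and an integer parameter $\Lambda$, and we set

$$\tau:=\Lambda^{-8},\qquad T:=\Lambda^{40},\qquad t_k:=\max\{0,1-k/T\}.$$

The exponents are chosen to keep the proofs short.

**Algorithm 1: Path Following**

(S.0): Set $k:=0$.

(S.1): If $k=T+\lceil\log_2\log_2(1/\varepsilon)\rceil$ or $JH(z^k)$ is singular, return $z^k$.

(S.2): Set $z^{k+1}:=z^k-JH(z^k)^{-1}\big(H(z^k)-t_{k+1}H(z^0)\big)$, increase $k$ by one, and go to (S.1).

We say that Algorithm 1 *succeeds* if its output is within distance $\varepsilon$ of a KKT point.

The second algorithm also looks for a certificate. A pair $(z,S)$ with $z\in Z_+$ is a *stall of type* $(p,r)$ if $N_S(z)$ is nonsingular and $|(N_S(z)^{-1})_{rp}|>\Lambda$.

The procedure $\mathrm{Scan}(G,b)$ considers all vectors $b'$ obtained from $b$ by replacing at most two entries with multiples of $1/T$ in $[-1,1]$. For each of them it runs Algorithm 1 on the data $(G,b')$ for at most $T$ steps, and inspects the pairs $(z^k,S)$. Using a fixed order of inspection, it returns the first stall and its type, or reports that there is none.

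**Algorithm 2: Solution or Certificate**

(S.0): If two of the pairs $(z^0,S)$ form a certificate, return it.

(S.1): Run $\mathrm{Scan}(G,b)$. If there is no stall, go to (S.3).

(S.2): Let $(p,r)$ be the type of the stall. Run $\mathrm{Scan}(G',b)$ for all $G'=G+(j/\Lambda)e_pe_r^T$ with $j\in\mathbb Z$ and $|G'_{pr}|\le1$. If two of the returned pairs form a certificate for $G$, return it.

(S.3): Return the output of Algorithm 1.

We count Newton steps in exact arithmetic. Each step, with its inspection, needs one evaluation of $F$, $h$, $A$ and their first derivatives, and polynomially many arithmetic operations. Apart from the last $\lceil\log_2\log_2(1/\varepsilon)\rceil$ steps, Algorithm 1 takes at most $T$ steps and Algorithm 2 takes $O(m^2\Lambda T^3)$.

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. There is a universal polynomial $\Lambda_0(n,m,\Gamma)$ such that the following holds for every integer $\Lambda\ge\Lambda_0$, with*

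$$\eta(\Lambda):=\frac{4n^2\phi+400\,m^2\phi^2\ln^2\Lambda}{\Lambda}.$$

- (a) *The probability that the perturbed QVI satisfies (NS) and Algorithm 1 does not succeed is at most $\eta(\Lambda)$.*
- (b) *With probability at least $1-\eta(\Lambda)$, Algorithm 2 returns a certificate or a point within distance $\varepsilon$ of a KKT point of the perturbed QVI.*

*In particular, a failure probability of at most $\eta$ is achieved with* $\mathrm{poly}(n,m,\Gamma,\phi,1/\eta)+\log_2\log_2(1/\varepsilon)$ *Newton steps.*

The proof is given in Section 4. It requires a bound on $JH^{-1}$ along the whole path (1), which is the subject of the next section.

## 3 Nonsingularity Estimates

We proceed in three stages. The randomness of $G$ bounds the inverses of the reduced matrices. This does not yet bound $JH^{-1}$, since the solution may be degenerate. We therefore express $JH^{-1}$ through the reduced matrices and a few determinants, and then bound those determinants using the randomness of $b$.

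### 3.1 The Reduced Matrices

Let $\mathcal F$ be any family of affine functions on $\mathbb R$. Call $s\in\mathbb R$ *critical* for $\mathcal F$ if

- no two of the values $f(s)$, $f\in\mathcal F$, have strictly opposite signs, and
- some $f\in\mathcal F$ has slope $f'$ with $|f'|>\Lambda|f(s)|$.

**Lemma 1** *The critical numbers are covered by four half-open intervals of length $1/\Lambda$. In particular, each coset of $\Lambda^{-1}\mathbb Z$ contains at most four of them.*

*Proof* The set $I_+$ on which all members of $\mathcal F$ are nonnegative is a closed interval, possibly empty or unbounded. Let $s\in I_+$ be critical. Then some $f\in\mathcal F$ is negative at a point at distance less than $1/\Lambda$ from $s$. Hence $s$ is at distance less than $1/\Lambda$ from a finite endpoint of $I_+$. This accounts for two intervals. The set on which all members are nonpositive accounts for the other two. $\square$

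The size of $\mathcal F$ plays no role. We apply the lemma through the identity

$$\det(P+s\,e_pe_r^T)=\det P\cdot\big(1+s(P^{-1})_{rp}\big),\tag{2}$$

valid for nonsingular $P$. The left-hand side is affine in $s$ for every $P$.

**Theorem 2** *Suppose that $F$, $h$ and $A$ are $C^1$ and that the entries of $G$ are independent with densities bounded by $\phi$. Then, for every $\Lambda>0$,*

$$\Pr\Big[\text{(NS) holds and }\sup_{z\in Z_+}|N(z)^{-1}|_\infty>\Lambda\Big]\le\frac{4n^2\phi}{\Lambda}.$$

*Proof* Fix $(p,r)$ and all entries of $G$ other than $s:=G_{pr}$. Let $\mathcal F$ consist of the functions $s\mapsto\det N(z)$ for $z\in Z_+$. If (NS) holds, all their values at $s$ have the same sign. If in addition $|(N(z)^{-1})_{rp}|>\Lambda$ for some $z$, then $s$ is critical by (2). By Lemma 1 this has probability at most $4\phi/\Lambda$. Summing over $(p,r)$ completes the proof. $\square$

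### 3.2 The Full Jacobian

From now on Assumption 1 is in force, and $G$ and $b$ lie in the boxes of Assumption 2. Written out, (1) reads

$$L(x,\lambda)=tL(0,\mathbf 1),\qquad h(x)+w=(1-t)b+t\big(h(0)+\omega\mathbf 1\big),\qquad\lambda\circ w=t\omega\mathbf 1.\tag{3}$$

The next lemma is a quantitative form of the boundedness argument in [9, Section 4].

**Lemma 2** *There is a number $C\ge n+m$, bounded by a polynomial in $n,m,\Gamma$, such that every solution $z\in Z_+$ of (3) with $0<t\le1$ has the following properties.*

- (a) $\|x\|\le R$, $\|H(z^0)\|\le C$, *and* $t/C\le\lambda_i,w_i\le C$ *for all* $i$.
- (b) *$JH$ is $C$-Lipschitz on the unit ball around $z$. The ball of radius $t/(2C)$ around $z$ lies in $Z_+$, and each $N_S$ is $(C/t^2)$-Lipschitz on it.*

*Proof* The second equation in (3) gives $h(x)+w\le2\omega\mathbf 1$. Hence $\|x\|\le R$ and $w_i\le3\Gamma$. Since $h(0)+\omega\mathbf 1\ge b$, it also gives $h(x)+w\ge b$.

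Let $I:=\{i\mid h_i(x)\ge-2/\Gamma\}$. For $i\notin I$ we get $w_i\ge1/\Gamma$, and so $\lambda_i\le\Gamma^2$. Multiplying the first equation by the vector $d$ of Assumption 1 (b), we obtain

$$\frac1\Gamma\sum_{i\in I}\lambda_i\le\|F(x)+Gx\|+\|L(0,\mathbf 1)\|+m\Gamma^3\le(n+m+2)\Gamma+m\Gamma^3.$$

This proves the upper bounds on $\lambda$ and $w$. The lower bounds follow from the third equation, and the bound on $H(z^0)$ from Assumption 1 (c).

For (b), differentiate the entries of $JH$ and $N_S$. All factors that occur are polynomially bounded by (a) and Assumption 1 (c), except for the factors $1/w_i$ and $1/w_i^2$ in the derivative of $N_S$. On the stated ball these are at most $4C^2/t^2$. It remains to enlarge $C$. $\square$

For $z\in Z_+$ put

$$\nu(z):=\max_{|S|\le2}|N_S(z)^{-1}|_\infty,$$

with $\nu(z)=\infty$ if one of these matrices is singular. If $\nu(z)<\infty$, define

$$u_S(z):=\frac{\det N_S(z)}{\det N(z)\,\prod_{i\in S}w_i},\qquad U(z):=\sum_{1\le|S|\le2}|u_S(z)|.$$

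Let $D:=\operatorname{diag}(\lambda/w)$. The system $JH(z)\Delta z=(v_1,v_2,v_3)$ is equivalent to $\Delta w=v_2-B\Delta x$ together with

$$Q\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=\begin{pmatrix}v_1\\ v_3/\lambda-v_2\end{pmatrix},\qquad Q:=\begin{pmatrix}J_xL&A\\-B&D^{-1}\end{pmatrix},\qquad Q^{-1}=:\begin{pmatrix}N^{-1}&X\\ V&Y\end{pmatrix}.\tag{4}$$

**Lemma 3** *After enlarging $C$ by a polynomial factor, the following holds. If $z\in Z_+$ solves (3) with $0<t\le1$ and $\nu(z)<\infty$, then*

$$\det Y_{SS}=u_S\prod_{i\in S}\lambda_i\qquad(1\le|S|\le2),\tag{5}$$

$$\|JH(z)^{-1}\|\le C\big(1+\nu(z)\big)\min\big\{t^{-2},\,1+U(z)\big\}.\tag{6}$$

*Proof* Eliminate from $Q$ the multipliers with indices outside $S$. This leaves the matrix

$$\begin{pmatrix}N_S&A_S\\-B_S&D_{SS}^{-1}\end{pmatrix},$$

where $A_S$ and $B_S$ consist of the columns of $A$ and the rows of $B$ indexed by $S$. Hence

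$$Y_{SS}=\big(D_{SS}^{-1}+B_SN_S^{-1}A_S\big)^{-1}.$$

The two Schur complements of the block matrix show that its determinant equals both $\det N_S/\det Y_{SS}$ and $\det N/\det D_{SS}$. This proves (5).

For $S=\{i\}$, block inversion gives

$$Y_{ii}=\lambda_iu_S,\qquad Xe_i=-\lambda_iu_S\,N_S^{-1}a_i,\qquad e_i^TV=\lambda_iu_S\,\nabla h_i^TN_S^{-1}.$$

For $S=\{i,j\}$ with $i\ne j$, the formula for the inverse of a $2\times2$ matrix gives

$$Y_{ji}=-\lambda_i\lambda_ju_S\,\nabla h_j^TN_S^{-1}a_i.$$

The $i$-th columns of $X$ and $Y$ thus carry a factor $\lambda_i$, which cancels the division by $\lambda_i$ in (4). Together with $\lambda\le C\mathbf 1$, this proves the bound involving $U$.

For the other bound, put $v:=v_3/w-Dv_2$. Then $\Delta x=N^{-1}(v_1-Av)$ and $\Delta\lambda=v+DB\Delta x$. Now use $w\ge(t/C)\mathbf 1$. $\square$

### 3.3 Random Right-hand Sides

We fix $C$ as in Lemmas 2 and 3 and assume from now on that $\Lambda\ge100C^3$. This determines $\Lambda_0$.

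A *path on* $[t',1]$ is a continuous curve $z(t)$ of solutions of (1) with $z(1)=z^0$. It lies in $Z_+$ for $t>0$, because $\lambda\circ w>0$. Where $JH$ is nonsingular, it satisfies

$$\dot z=JH(z)^{-1}H(z^0).\tag{7}$$

Fix $G$. We call $b$ *regular* if there is a path on $[\tau,1]$ along which $\nu\le2\Lambda$. By (6),

$$\|JH(z(t))^{-1}\|\le C(1+2\Lambda)\Lambda^{16}\le\Lambda^{18}\quad\text{whenever }t\ge\tau\text{ and }\nu(z(t))\le2\Lambda.\tag{8}$$

**Lemma 4** *If $\nu(z^0)\le2\Lambda$ and $b$ is not regular, there are $t'\in(\tau,1]$ and a path on $[t',1]$ along which $\nu\le2\Lambda$, with $\nu(z(t'))=2\Lambda$.*

*Proof* Follow (7) backward from $t=1$ as long as $t\ge\tau$ and $\nu\le2\Lambda$. By (8) the curve is Lipschitz, so it has a limit at the left end $t'$ of this interval. The limit lies in $Z_+$ by Lemma 2, and it satisfies $\nu\le2\Lambda$. Since $b$ is not regular, $t'>\tau$. If $\nu(z(t'))<2\Lambda$, the curve could be continued. $\square$

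We call $b$ *$S$-regular* if every vector in $[-1/\Gamma,1/\Gamma]^m$ that agrees with $b$ outside $S$ is regular. We call it *fully regular* if it is $S$-regular for all $S$.

**Proposition 1** *Fix $G$ such that the numbers $\det N_S(z^0)$ are nonzero and have the same sign. Let $b$ be as in Assumption 2. Then the probability that $b$ is fully regular and Algorithm 1 does not succeed is at most $400m^2\phi^2\ln^2\Lambda/\Lambda$.*

*Proof* We first bound $U$ at the single time $\tau$. Fix $S\ne\emptyset$ and the entries of $b$ outside $S$. These entries determine whether $b$ is $S$-regular. Suppose that it is.

By (7), the point $z(\tau)$ is a $C^1$ function of $b_S$. The determinants $\det N_{S'}$ do not vanish along the path, so they keep their common sign. Hence $u_{S'}(z(\tau))>0$ for all nonempty $S'\subseteq S$. Differentiating (3) and using (4), we find $\partial\lambda/\partial b_i=-(1-\tau)Ye_i$ for $i\in S$. The map

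$$\Psi(b_S):=\big(-\ln\lambda_i(\tau)\big)_{i\in S}$$

therefore has the Jacobian $(1-\tau)\operatorname{diag}(\lambda_S)^{-1}Y_{SS}$. By (5), its principal minors are the positive numbers $(1-\tau)^{|S'|}u_{S'}$.

The Gale-Nikaido theorem [11] states that a differentiable map on a closed box is injective if its Jacobian is a P-matrix everywhere. Thus $\Psi$ is injective. By Lemma 2, its image lies in a cube of side $\ln(C^2/\tau)\le10\ln\Lambda$. Since $\tau\le1/2$, the change of variables formula gives

$$\int_{[-1/\Gamma,1/\Gamma]^S}u_S(z(\tau))\,db_S\le(20\ln\Lambda)^{|S|}.$$

The density of $b_S$ is at most $\phi^{|S|}$, and there are at most $m^2$ nonempty sets $S$. So the integral of $U(z(\tau))$ over the event that $b$ is fully regular is at most $400m^2\phi^2\ln^2\Lambda$. By Markov's inequality, it remains to show that Algorithm 1 succeeds when $b$ is regular and $U(z(\tau))\le\Lambda$.

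In this case (6) gives

$$\|JH(z(\tau))^{-1}\|\le C(1+2\Lambda)(1+\Lambda)\le\Lambda^3/2.$$

By Lemma 2 (b), $\|JH^{-1}\|\le\Lambda^3$ on the ball of radius $1/(C\Lambda^3)$ around $z(\tau)$. Within this ball, the solution of (7) has speed at most $C\Lambda^3$. Since $C\Lambda^3\tau<1/(C\Lambda^3)$, it stays in the ball until $t=0$.

Together with (8), this gives a path on $[0,1]$ along which $\|JH^{-1}\|\le\Lambda^{18}$. Its endpoint is a zero of $H$ and a limit of points of $Z_+$, so it is a KKT point. Algorithm 1 succeeds by Lemma 5 (b) in the Appendix. $\square$

## 4 Complexity Results

### 4.1 Problems with Nonsingular Jacobians

We begin with the case in which only the right-hand sides are random.

**Theorem 3** *Suppose that Assumption 1 holds, and fix $G\in[-1,1]^{n\times n}$, for instance $G=0$. Suppose that (NS) holds and that $|N(z)^{-1}|_\infty\le\Lambda$ on $Z_+$, where $\Lambda\ge\Lambda_0$ is an integer. If $b$ is as in Assumption 2, then Algorithm 1 succeeds with probability at least $1-400m^2\phi^2\ln^2\Lambda/\Lambda$.*

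*Proof* Each $N_S(z)$ is a limit of matrices $N(z')$ with $z'\in Z_+$. These have uniformly bounded inverses and determinants of one sign. Hence $\nu\le\Lambda$ on $Z_+$, and all the numbers $\det N_S(z^0)$ have that sign. By Lemma 4, every $b$ is regular, and Proposition 1 applies. $\square$

*Proof of Theorem 1 (a)* Discard the event of Theorem 2, which depends only on $G$. For each remaining $G$ that satisfies (NS), apply Theorem 3. $\square$

### 4.2 Certificates of Singularity

Without (NS), the argument of Theorem 2 only shows that a stall is likely to be accompanied by a sign change of $\det N$ somewhere. We must find one. To this end we apply Lemma 1 to the finite family of stalls that the algorithm meets on neighboring instances.

*Proof of Theorem 1 (b)* Each $\det N_S(z^0)$ is a nonzero polynomial in $G$, so it is nonzero almost surely. If these numbers do not all have the same sign, (S.0) returns a certificate. Suppose that they do. There are two cases.

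*Case 1: $\mathrm{Scan}(G,b)$ finds no stall.* Then $\nu(z^0)\le\Lambda$. We claim that $b$ is fully regular.

If not, some vector $\bar b\in[-1/\Gamma,1/\Gamma]^m$ that differs from $b$ in at most two entries is not regular. Let $t'$ and $z(\cdot)$ be given by Lemma 4 for $\bar b$. Choose $S$ with $|N_S(z(t'))^{-1}|_\infty=2\Lambda$.

The scan includes a vector $b'$ with $|b'-\bar b|_\infty\le1/T$. Let $k$ be the last index with $t_k\ge t'$. By Lemma 5 (a), (7) and (8), the $k$-th iterate for $b'$ satisfies

$$\|z^k-z(t')\|\le\Lambda^{-20}+C\Lambda^{18}/T\le2\Lambda^{-20}.$$

Lemma 2 (b) now gives $z^k\in Z_+$ and

$$\|N_S(z^k)-N_S(z(t'))\|\le2C\Lambda^{-20}/\tau^2=2C\Lambda^{-4}.$$

Since $\|N_S(z(t'))^{-1}\|\le2C\Lambda$, the matrix $N_S(z^k)$ is nonsingular, and the two inverses differ by at most $16C^3\Lambda^{-2}<1$. So $(z^k,S)$ is a stall, a contradiction.

This proves the claim. By Proposition 1, the probability that Case 1 occurs and Algorithm 2 fails is at most $400m^2\phi^2\ln^2\Lambda/\Lambda$.

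*Case 2: $\mathrm{Scan}(G,b)$ finds a stall.* Fix $b$, a type $(p,r)$, and all entries of $G$ other than $s:=G_{pr}$. Call $s\in[-1,1]$ *bad* if the scan returns the type $(p,r)$ and (S.2) finds no certificate.

Fix a coset of $\Lambda^{-1}\mathbb Z$. Collect the pairs $(z,S)$ returned by the scan as $G_{pr}$ runs through the members of this coset in $[-1,1]$. Let $\mathcal F$ be the family of the corresponding affine functions $s\mapsto\det N_S(z)$, with $z$ held fixed. The family $\mathcal F$ depends only on the coset.

For a bad member $s$ of the coset, (S.2) examines exactly the values $f(s)$ with $f\in\mathcal F$. No two of them have opposite signs. By (2), the function belonging to the stall found at $s$ itself satisfies $|f'|>\Lambda|f(s)|$. Thus $s$ is critical for $\mathcal F$.

By Lemma 1, each coset contains at most four bad values. The bad values form a Borel set, so this set has Lebesgue measure at most $4/\Lambda$. Summing over the types, the probability that Case 2 occurs and no certificate is found is at most $4n^2\phi/\Lambda$.

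Adding the two bounds gives $\eta(\Lambda)$. $\square$

### 4.3 Linear Complementarity Problems

The linear complementarity problem asks for vectors $x,w\ge0$ with $w=Mx+q$ and $x^Tw=0$. Its feasible set is unbounded, so Theorem 1 does not apply. Lemma 1 nevertheless gives an exact solution in the Turing model, and $q$ need not be perturbed.

**Theorem 4** *Let $\ell\ge n$ be an integer, let $\phi\ge1$, and let $\mathcal G$ be the set of multiples of $2^{-\ell}$ in $[-1,1]$. Fix $q\in\mathcal G^n$. Let the entries of $M\in\mathcal G^{n\times n}$ be independent, each taking any given value with probability at most $\phi2^{-\ell}$. There is an algorithm that, given $\eta\in(0,1)$, runs in time polynomial in $n$, $\ell$, $\phi$ and $1/\eta$. With probability at least $1-\eta$, it returns an exact solution of the linear complementarity problem or a nonpositive principal minor of $M$.*

*Proof* In this proof, $\|\cdot\|$ is the maximum norm or the matrix norm induced by it. Let $\Lambda$ be the least power of two with $\Lambda\ge4n^2\phi/\eta$. If $\Lambda>2^\ell$, then $2^n<\Lambda$, and we can enumerate all principal minors and complementary bases. So assume that $\Lambda\le2^\ell$.

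*The path.* We use a smoothing of the plus function of the kind studied in [5]. For $t>0$ let

$$\pi(y,t):=\begin{cases}0&\text{if }y\le-t,\\ (y+t)^2/(4t)&\text{if }|y|\le t,\\ y&\text{if }y\ge t.\end{cases}$$

Then $0\le\partial_y\pi\le1$ and $0\le\partial_t\pi\le1/4$, and $\partial_y\pi$ is $1/(2t)$-Lipschitz in $y$. Applying $\pi$ componentwise, define

$$\Phi(y,t):=y+(M-I)\pi(y,t)+(1-t)q+t\mathbf 1.$$

We have $\Phi(-\mathbf 1,1)=0$. With $c:=n+1$, we also have $\|M-I\|\le c$ and $\|\partial_t\Phi\|\le2c$. The Jacobian with respect to $y$ is

$$J=I-\Theta+M\Theta,$$

where $\Theta$ is diagonal with entries in $[0,1]$.

The determinant of $J$ is affine in each diagonal entry of $\Theta$. If it is nonpositive, we can round these entries to 0 or 1, one at a time, without increasing it. This yields a nonpositive principal minor of $M$.

The determinant is also affine in $M_{pr}$. If $J$ is nonsingular, its slope is $(\Theta J^{-1})_{rp}\det J$. We call $\Theta$ a *stall of type* $(p,r)$ if $\det J>0$ and $|(\Theta J^{-1})_{rp}|>\Lambda$. If $\det J>0$ and $\Theta$ is not a stall, the identity $J^{-1}=I-(M-I)\Theta J^{-1}$ gives

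$$\|J^{-1}\|\le\kappa:=1+cn\Lambda.$$

*The basic procedure.* Put $\beta:=1/(8c\kappa^2)$. Starting from $(y,t)=(-\mathbf 1,1)$, we maintain $\|\Phi(y,t)\|\le\beta t$. Choose $t'$ with

$$\frac{\beta t}{4c}\le t-t'\le\frac{\beta t}{2c}.$$

Then $\|\Phi(y,t')\|\le2\beta t$. Evaluate $J$ at $(y,t')$, and stop if $\det J\le0$ or $\Theta$ is a stall. Otherwise take one Newton step for $\Phi(\cdot,t')$. The new residual is at most

$$\frac{c}{4t'}(2\kappa\beta t)^2=\frac{\beta t^2}{8t'}\le\frac{\beta t'}2.$$

Rounding the new $y$ to accuracy $\beta t'/(2c+2)$ preserves the invariant. Thus $y$ and $t$ can be kept dyadic with $O(\log(n\Lambda/t))$ bits after the point. After $O(c\beta^{-1}\log(1/t^*))$ steps we reach any prescribed value $t\le t^*$.

At that point, $x:=\max\{y,0\}$ and $w:=\max\{-y,0\}$ satisfy $\|Mx+q-w\|\le3ct^*$. Consider the linear program that minimizes $\|Mx+q-w\|$ over $x,w\ge0$, subject to $x_i=0$ if $y_i\le0$ and $w_i=0$ otherwise. Its optimal value is a rational number of size polynomial in $n$ and $\ell$. For a suitable $t^*=2^{-\mathrm{poly}(n,\ell)}$, this value must therefore be zero, and the linear program gives an exact solution.

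We have obtained a deterministic polynomial-time procedure that returns a solution, a nonpositive principal minor, or a stall with its type.

*Resampling.* If the procedure returns a stall of type $(p,r)$, we run it on all matrices $M+(j/\Lambda)e_pe_r^T$, $j\in\mathbb Z$, with entries in $\mathcal G$. For each stall $\Theta$ returned, we evaluate $\det(I-\Theta+M\Theta)$ at the given matrix $M$. A nonpositive value yields a nonpositive principal minor of $M$.

Suppose that all these values are positive. As in Case 2 of Section 4.2, $M_{pr}$ is then critical for a family of affine functions that depends only on $q$, the other entries of $M$, and the coset of $M_{pr}$ modulo $\Lambda^{-1}\mathbb Z$. The set $\mathcal G$ meets $2^\ell/\Lambda$ cosets. By Lemma 1, at most $4\cdot2^\ell/\Lambda$ values of $M_{pr}$ lead to a failure of type $(p,r)$. The total probability of failure is therefore at most $4n^2\phi/\Lambda\le\eta$. $\square$

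### 4.4 Final Examples and Comments

Our first example is a class of QVIs to which Theorem 3 applies with no perturbation of $F$.

**Example 1** Given a graph on $\{1,\dots,n\}$, let

$$K(x)=\{y\mid|y_i|\le1\text{ for all }i,\quad|y_i-y_j|\le c_{ij}(x_i,x_j)\text{ for all edges }ij\},$$

with each absolute value written as two inequalities. Suppose that $F$ and the $c_{ij}$ are $C^2$, that $c_{ij}\ge c_0$ for some $c_0\in(0,1]$, and that the first partial derivatives of $c_{ij}$ lie in $[-1,1]$. Suppose also that each diagonal entry of $JF(x)$ exceeds the sum of the absolute values of the other entries in its column by at least $\sigma>0$.

Assumption 1 (a) holds with $R=\sqrt n(1+2\omega)$. Part (b) holds with $d=-x/R$ once $\Gamma\ge(R+2)/c_0$. The bounds $|y_i|\le1$ add a nonnegative diagonal matrix to $N$. Each edge constraint adds a term

$$(e_i-e_j)(\alpha e_i-\alpha'e_j)^T\qquad\text{with }\alpha,\alpha'\ge0.$$

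These terms preserve column dominance with margin $\sigma$. Hence (NS) holds and $|N^{-1}|_\infty\le1/\sigma$ on $Z_+$.

This is a componentwise, discrete version of the gradient constraints in [14]. On a mesh of width $\delta$ one has $c_{ij}=\delta\gamma(x_i)$ for a given function $\gamma$. The derivative condition becomes $\delta\sup|\gamma'|\le1$, which holds on all sufficiently fine meshes whenever $\gamma'$ is bounded. $\square$

The second example shows why Theorem 1 gives no worst-case bound.

**Example 2** Let $K$ be a fixed box and $F(x)=Mx$, where $M$ has ones on the diagonal, twos on the subdiagonal, and zeros elsewhere. Then $N$ is $M$ plus a positive diagonal matrix, so (NS) holds. However, $|(M^{-1})_{n1}|=2^{n-1}$. By (2), a change of $M_{1n}$ of size $2^{2-n}$ and suitable sign makes $\det M$ negative and destroys (NS). For perturbations of such a problem, Algorithm 2 may return a certificate instead of a solution. $\square$

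**Remark 1** One should not expect to remove the certificate from Theorem 1 (b). Affine variational inequalities on the unit cube with bounded coefficients satisfy Assumption 1 with $\Gamma$ polynomial in $n$. They are PPAD-hard to solve to inverse polynomial accuracy, see [2]. A polynomial-time method that solved their perturbations with high probability would therefore give a randomized polynomial algorithm for PPAD. This is the argument used for bimatrix games in [6].

## 5 Conclusions

For $C^2$ QVIs that satisfy the boundedness conditions of [9], nonsingularity of the KKT Jacobian leads to polynomial smoothed complexity. The hypothesis need not be verified in advance, since with high probability the algorithm either solves the perturbed problem or refutes the hypothesis for it. The same holds for P-LCP with perturbed matrix entries.

Our polynomials have high degree, and we have analyzed a path-following method and not the potential reduction method of [9] itself. It would be interesting to obtain realistic bounds for the latter. It also remains open whether the bound on $N^{-1}$ can be removed from Theorem 3 by using a different algorithm.

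## A Appendix on Newton's Method

The following estimate is of a standard type. We include its proof because we need to allow a small error in the right-hand side.

**Lemma 5** *Suppose that Assumption 1 holds, that $G$ and $b$ lie in the boxes of Assumption 2, and that $\Lambda\ge100C^3$. Let $z(\cdot)$ be a path on $[t',1]$, with $t'\ge0$, along which $\|JH^{-1}\|\le\Lambda^{18}$.*

- (a) *If $|b'-b|_\infty\le1/T$, the iterates of Algorithm 1 for the data $(G,b')$ satisfy $\|z^k-z(t_k)\|\le\Lambda^{-20}$ for all $k\le T$ with $t_k\ge t'$.*
- (b) *If $t'=0$, the output of Algorithm 1 for $(G,b)$ is within distance $\varepsilon$ of $z(0)$.*

*Proof* Put $\kappa:=\Lambda^{18}$ and $\delta:=\Lambda^{-20}$, so that $C\kappa\delta\le1/2$.

(a) The claim holds for $k=0$. Suppose that it holds for some $k<T$ and that $t_{k+1}\ge t'$. Lemma 2 (b) gives $\|JH(z^k)^{-1}\|\le2\kappa$. By (7),

$$\|z^k-z(t_{k+1})\|\le\delta+C\kappa/T\le2\delta.$$

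Replacing $b$ by $b'$ leaves $JH$ unchanged. It changes $H(z)-t_{k+1}H(z^0)$ by a vector of norm at most $\sqrt m/T\le C/T$. Taylor's formula therefore gives

$$\|z^{k+1}-z(t_{k+1})\|\le2\kappa\Big(\frac C2(2\delta)^2+\frac CT\Big)=6C\Lambda^{-22}\le\delta.$$

(b) By continuity, $JH$ is also $C$-Lipschitz on the unit ball around $z(0)$. Put $\theta_j:=C\kappa\|z^{T+j}-z(0)\|$. Part (a) gives $\theta_0\le1/2$, and the same Taylor estimate gives $\theta_{j+1}\le\theta_j^2$. Hence $\|z^{T+j}-z(0)\|\le2^{-2^j}$, which is at most $\varepsilon$ for $j=\lceil\log_2\log_2(1/\varepsilon)\rceil$. $\square$
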